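\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Open-loop equilibrium investment and consumption under a general discount function and concave utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
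We characterize the open-loop equilibria of the Merton problem with general discounting, for upper semicontinuous, concave, nondecreasing utilities, in a possibly incomplete It\^o market with bounded coefficients. Deviations are bounded adapted changes of the amounts consumed and invested, and equilibrium is required at almost every time. The strategy needs only integrable utility, and finite conditional marginal utility of terminal wealth wherever consumption is at its lower bound. The known first-order condition is replaced by two inequalities for consumption, and by a portfolio equation imposed only where a generalized second-order adjoint process is finite.

In a complete Brownian market with deterministic interest rate, for strictly concave utilities of Inada type and strictly feasible initial wealth, we then find all terminal utilities $h$ for which the known condition characterizes the square-integrable equilibria: $h$ must be finite on $\R$, with $h'$ locally Lipschitz and $|h''|\le C(1+x^2+|h|)$. For every other $h$ there is a continuum of equilibria. For power and logarithmic utilities, and a market price of risk bounded away from zero, we describe all equilibria with positive consumption.
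\end{abstract}

\textbf{Key words}: Investment-Consumption Problem, Non-Exponential Discounting, Time Inconsistency, Open-Loop Equilibrium, Non-Smooth Utility, Non-Uniqueness.

\section{Introduction}

\textit{Background}\medskip

With non-exponential discounting, a plan that is optimal today in Merton's problem \cite{Merton} generally ceases to be optimal later. Following Strotz \cite{Strotz}, one looks instead for a plan that the investor never wishes to change over a short period. Feedback equilibria of this kind were studied by Ekeland \& Pirvu \cite{EP}, Mar\'in-Solano \& Navas \cite{MN} and, for general utilities, Mbodji \cite{Mbodji}. Our subject is the open-loop notion of Hu, Jin \& Zhou \cite{HJZ1,HJZ2}, in which the amounts consumed and invested after a deviation stay as they were.

Alia, Chighoub, Khelfallah \& Vives \cite[Theorem 3.2]{ACKV} characterized these equilibria by a first-order condition on the diagonal of a flow of adjoint equations. We call it the \emph{classical condition}. They assume utilities with Lipschitz second derivatives, which excludes the power, logarithmic and exponential cases; for those they give a sufficient condition only. Hamaguchi \cite{Ham} extended the characterization to incomplete markets and random interest rates, and proved uniqueness. His utilities are three times differentiable on the whole real line, and his necessity and uniqueness results concern strategies satisfying moment conditions on the first two derivatives of the utilities. This is the closest result known to us. Characterizations for other time-inconsistent problems appear in \cite{HHL,Ham2,WLW}.

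\bigskip\textit{Novelty and Contribution}\medskip

We give a necessary and sufficient condition that requires no smoothness and no moment conditions on derivatives, and that covers utilities on a half-line. It differs from the classical condition.

\begin{enumerate}
\item Theorem \ref{main} treats upper semicontinuous, concave, nondecreasing utilities in an It\^o market with bounded coefficients. It applies to every strategy with integrable utility, subject to a proviso (H4) that is void when consumption stays above its lower bound. Consumption must satisfy two inequalities. The portfolio equation must hold on the set where a curvature process $\Gamma$ is finite, and nothing is required of the portfolio elsewhere.

\item Theorem \ref{sharp} determines how far the theorem of \cite{ACKV} extends. Take a complete Brownian market with deterministic interest rate, strictly concave utilities of Inada type and strictly feasible initial wealth. The classical condition characterizes the square-integrable equilibria if and only if the terminal utility $h$ is finite on $\R$, $h'$ is locally Lipschitz and $|h''|\le C(1+x^2+|h|)$. There is then at most one such equilibrium, and otherwise there is a continuum. The second case contains real-analytic utilities on $\R$, so the moment conditions of \cite{Ham} cannot simply be dropped.

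\item Theorem \ref{half} describes all equilibria with interior consumption for a class of half-line utilities containing the powers and the logarithm, when the market price of risk is bounded away from zero. The explicit solutions of \cite{ACKV} lie in a large family, which contains the opposite of Merton's portfolio.
\end{enumerate}

Our definition differs from those of \cite{ACKV,Ham} in two respects. First, we test against all bounded adapted deviations, uniformly, because on a half-line every nonzero constant deviation can be infeasible (Remark \ref{vacuous}). Process-valued deviations were used earlier by Hu, Huang \& Li \cite{HHL}. Second, we require equilibrium at almost every time. Under the hypotheses of \cite{ACKV} or \cite{Ham} the definitions agree (Proposition \ref{constant} and Remark \ref{compare}). The equilibria in Theorem \ref{sharp} are equilibria at every time, and hence also in the sense of those papers.

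That a kink makes an agent refuse small favourable risks is the first-order risk aversion of Segal \& Spivak \cite{SS}. Our main estimate shows that any infinite conditional curvature has this effect, even against deviations that react to new information.

\bigskip\textit{Structure of the paper}\medskip

Section 2 sets up the model and Section 3 contains the characterization. Section 4 determines the range of validity of the classical condition. Section 5 treats particular utilities. Two technical proofs are in the Appendix.

\section{Problem formulation}

Let $T>0$, let $(\Omega,\F,(\F_t)_{t\le T},\PP)$ satisfy the usual conditions, and let $W$ be a $d$-dimensional Brownian motion for this filtration. The filtration may be larger than that of $W$.

\subsection{Notations}

We write $\E^t$ and $\PP^t$ for conditioning on $\F_t$. Conditional expectations of nonnegative variables may be infinite, and as processes they are taken in their optional versions. For processes, ``a.e.'' refers to $dt\otimes d\PP$. We set $0\cdot\infty=0$. Limits in $\eps$ are taken along the rationals, and $\eps_n=4^{-n}$. The letter $C$ denotes deterministic constants that may change from line to line.

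The one-sided derivatives of a concave function $f$ are $f'_+\le f'_-$, with $f'_-=\infty$ at the left end point of the domain. We put $\partial f=[f'_+,f'_-]\cap\R$.

\subsection{Financial market}

There is a bank account $B_t=\exp\int_0^t r_0(s)\,ds$, and there are $d_1$ stocks with volatility matrix $\sigma_t\in\R^{d_1\times d}$ and excess returns $\sigma_t\theta_t$.

\begin{enumerate}
\item[\textbf{(H1)}] The processes $r_0,\sigma,\theta$ are progressively measurable and bounded.
\end{enumerate}

After a projection, we may and do assume that $\theta_t$ lies in the range of $\sigma_t^\top$.

\subsection{Investment-consumption policies and wealth process}

A strategy $u=(c,\pi)$ is a progressively measurable process in $\R\times\R^{d_1}$ with $\int_0^T(|c_s|+|\pi_s|^2)ds<\infty$ a.s. Here $c$ is the consumption rate and $\pi$ lists the amounts held in the stocks. Wealth solves
\begin{equation}\label{wealth}
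dX_s=(r_0(s)X_s-c_s)\,ds+\pi_s^\top\sigma_s(dW_s+\theta_s\,ds),\qquad X_0=x_0 .
\end{equation}

\subsection{General discounted utility function}

At time $t$ the investor evaluates $u$ by
\begin{equation}
J(t,u)=\E^t\Big[\int_t^T\lambda(t,s)\varphi(c_s)\,ds+\rho(t)h(X_T)\Big].
\end{equation}

\begin{enumerate}
\item[\textbf{(H2)}] The function $\lambda$ is positive, bounded and Borel, and $\lambda(t,s)\to1$ as $s\downarrow t$, for each $t<T$. The function $\rho>0$ is right-continuous, bounded, and bounded away from zero.
\item[\textbf{(H3)}] The functions $\varphi,h:\R\to[-\infty,\infty)$ are concave, nondecreasing, upper semicontinuous and not identically $-\infty$.
\end{enumerate}

A positive discount function $\lambda_0$ as in \cite{ACKV} gives $\lambda(t,s)=\lambda_0(s-t)$ and $\rho(t)=\lambda_0(T-t)$. The interiors of the domains of $\varphi$ and $h$ are denoted by $(\underline c,\infty)$ and $(\underline x,\infty)$, where $\underline c,\underline x\ge-\infty$. Fix $x_1>\underline x$. Separating the cases $x\ge x_1$ and $x<x_1$, we find for $x$ in the domain of $h$
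\begin{equation}\label{growth}
h(x+y)-h(x)\le (h(x_1)-h(x))^++h'_+(x_1)\,y^+ .
\end{equation}
The same bound holds for $\varphi$.

\begin{definition}
A strategy is \emph{admissible} if $\E[\int_0^T|\varphi(c_s)|ds+|h(X_T)|]<\infty$. It is \emph{square-integrable} if, in addition, $\E\int_0^T(c_s^2+|\pi_s|^2)ds<\infty$.
\end{definition}

\section{Equilibrium strategies}

Fix an admissible strategy $\hat u=(\hat c,\hat\pi)$ with wealth $\hat X$. For $K\in\N$, let $\mathcal V_K$ be the set of progressively measurable $v=(\kappa,\eta)$ with $|v|\le K$. For $0\le t<t+\eps\le T$ put
\[
\Delta(t,\eps,v)=J(t,\hat u+v\one_{[t,t+\eps)})-J(t,\hat u),\qquad
\Delta_K(t,\eps)=\esssup_{v\in\mathcal V_K}\Delta(t,\eps,v).
\]
The deviation adds $B_T\xi_{t+\eps}$ to terminal wealth, where
\[
\xi=\xi^I-\xi^c,\qquad
\xi^I_s=\int_t^sB_l^{-1}\eta_l^\top\sigma_l(dW_l+\theta_l\,dl),\qquad
\xi^c_s=\int_t^sB_l^{-1}\kappa_l\,dl .
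\]
With $F_s(y)=\varphi(\hat c_s+y)-\varphi(\hat c_s)$ and $G(y)=h(\hat X_T+B_Ty)-h(\hat X_T)$, we have
\begin{equation}\label{gain}
\Delta(t,\eps,v)=\E^t\Big[\int_t^{t+\eps}\lambda(t,s)F_s(\kappa_s)\,ds+\rho(t)G(\xi_{t+\eps})\Big].
\end{equation}
By \eqref{growth}, $F(K)$ is $dt\otimes d\PP$-integrable and
\begin{equation}\label{Gbound}
G(y)\le M+Cy^+,\qquad M:=(h(x_1)-h(\hat X_T))^+\in L^1 .
\end{equation}
So \eqref{gain} is well defined in $[-\infty,\infty)$.

\begin{definition}[Open-loop equilibrium]\label{defeq}
The strategy $\hat u$ is an \emph{equilibrium at} $t\in[0,T)$ if, for every $K$,
\begin{equation}\label{eq}
\lim_{\eps\downarrow0}\eps^{-1}\Delta_K(t,\eps)=0\quad\text{a.s.}
\end{equation}
It is an \emph{equilibrium} if it is an equilibrium at almost every $t$.
\end{definition}

Since $\Delta_K$ is nonnegative and nondecreasing in $\eps$, it suffices to check \eqref{eq} along $\eps_n$. This section uses the model only through \eqref{gain}. It therefore also applies with random income and terminal endowment, as in \cite{Ham}, if $\hat X_T$ denotes total terminal wealth.

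\subsection{A necessary and sufficient condition for equilibrium controls}

\subsubsection{Adjoint processes}

We take conditional expectations first and differentiate afterwards. Let $g_t(y)=\E^tG(y)$, and define the $[0,\infty]$-valued processes
\begin{gather}
m_t=\lim_n2^ng_t(2^{-n}),\qquad \overline m_t=-\lim_n2^ng_t(-2^{-n}),\\
\Gamma_t=\liminf_n\Gamma^n_t,\qquad \Gamma^n_t=-4^n\big(g_t(2^{-n})+g_t(-2^{-n})\big).
\end{gather}
By concavity, the first two limits are monotone, $m\le\overline m$, and
\[
m_t=\E^t\zeta,\qquad \zeta:=B_Th'_+(\hat X_T).
\]
There is no such formula for $\overline m$. If $h=\log$ and $\hat X_T$ is conditionally lognormal and nondegenerate, then $m_t<\infty=\overline m_t$.

Each $\Gamma^n$ is the conditional expectation of a nonnegative variable, so Fatou's lemma gives $\E^t\Gamma_s\le\Gamma_t$ for $t\le s$. Moreover $\overline m_s\le 2^ng_s(2^{-n})+2^{-n}\Gamma_s^n$. It follows that
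\begin{equation}\label{persist}
\text{for } s\ge t:\qquad \Gamma_s<\infty\ \text{ and }\ m_s=\overline m_s<\infty\quad\text{a.s. on }\{\Gamma_t<\infty\}.
\end{equation}

Suppose that $m<\infty$ a.e. Then $m_{t_0}<\infty$ a.s. for every $t_0>0$. On each event $\{m_{t_0}\le j\}$, the process $m$ is a uniformly integrable martingale on $[t_0,T]$. By the Kunita--Watanabe inequality, we can define $q$ and $\cH$ a.e. by
\[
d\langle m,W\rangle_t=q_t\,dt,\qquad \cH_t=B_t^{-1}\sigma_t(m_t\theta_t+q_t).
\]
Conditioning on $\{m_{t_0}\le j\}$ does not change $\E^t$ on that event for $t\ge t_0$. To prove a statement for almost every $t$, we may therefore assume that $\E\zeta<\infty$. We call this \emph{localization}. Integration by parts then shows that
\begin{equation}\label{ibp}
m_s\xi^I_s-\int_t^s\eta_l^\top\cH_l\,dl\quad\text{is a local martingale.}
\end{equation}
When $\E\zeta<\infty$ we also write
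\[
\Psi(y)=\zeta y-G(y),\qquad\psi_t(y)=\E^t\Psi(y),\qquad\Theta_t=\overline m_t-m_t .
\]
The function $\Psi$ is convex and nonnegative, with $\Psi(0)=0$. We have $\Gamma^n_t=4^n(\psi_t(2^{-n})+\psi_t(-2^{-n}))$. The process $\Theta$ is the decreasing limit of $2^n\psi(-2^{-n})$, and hence a $[0,\infty]$-valued supermartingale.

In the smooth setting of \cite{ACKV}, the diagonal adjoint processes are $p(t;t)=\rho(t)m_t/B_t$, $q(t;t)=\rho(t)q_t/B_t$ and $P(t;t)=-\rho(t)\Gamma_t/B_t^2$. Their condition (3.11) is thus the \emph{classical condition}
\begin{equation}\label{classical}
\rho(t)m_t/B_t\in\partial\varphi(\hat c_t)\quad\text{and}\quad\cH_t=0,\qquad\text{a.e.}
\end{equation}

\subsubsection{A characterization of equilibrium strategies}

We exclude one degenerate situation.
\begin{enumerate}
\item[\textbf{(H4)}] $m_t<\infty$ a.e. on the set $\{\hat c_t=\underline c\}$.
\end{enumerate}
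This holds if $\hat c>\underline c$ a.e., in particular if $\varphi$ is finite on $\R$. It also holds if $\E h'_+(\hat X_T)<\infty$.

\begin{theorem}\label{main}
Let \textbf{(H1)--(H3)} hold, and let $\hat u$ be admissible and satisfy \textbf{(H4)}. Then $\hat u$ is an equilibrium if and only if, a.e.,
\begin{gather}
m_t<\infty,\qquad \frac{\rho(t)m_t}{B_t}\le\varphi'_-(\hat c_t),\qquad\varphi'_+(\hat c_t)\le\frac{\rho(t)\overline m_t}{B_t},\label{C}\\
\cH_t=0\quad\text{on }\{\Gamma_t<\infty\}.\label{P}
\end{gather}
In that case \eqref{eq} holds on $\{\Gamma_t<\infty\}$ for every $t\in[0,T)$.
\end{theorem}

The proof rests on two technical results. Part (a) of the first is an almost sure $L^1$ form of the stochastic Lebesgue differentiation lemmas in \cite[Lemma 3.4]{HJZ2}, \cite[Lemma 3.5]{HHL} and \cite[Lemma 3.3]{Ham}. Sub- and supermartingales are taken progressively measurable and constant after $T$. Their paths need not be regular.

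\begin{lemma}\label{diff}
Each of the following conclusions holds a.s., for almost every $t$.
\begin{enumerate}
\item[(a)] If $f$ is progressively measurable and $\E\int_0^T|f_s|ds<\infty$, then
$\eps^{-1}\E^t\int_t^{t+\eps}|f_s-f_t|\,ds\to0$.
\item[(b)] If $Y$ is a $[0,\infty]$-valued supermartingale, then for all $N\in\N$,
\[\sup_n\eps_n^{-1}\E^t(Y_{t+\eps_n}\wedge N-Y_t\wedge N)^2<\infty.\]
\item[(c)] If $(Y^n)$ is any sequence of such supermartingales, then for all $N\in\N$,
\[\E^t(Y^n_{t+\eps_n}\wedge N-Y^n_t\wedge N)^2\to0.\]
\item[(d)] If $U$ is a nonnegative martingale, then
$\lim_{L\to\infty}\limsup_n\eps_n^{-1}\E^t(U_{t+\eps_n}-L)^+=0$.
\end{enumerate}
\end{lemma}
\begin{proof} This is proved in the Appendix. \end{proof}

Let $\tilde F^K_s(z)=\sup_{|y|\le K}(F_s(y)-zy)$. It is $K$-Lipschitz in $z$ and lies between $0$ and $F_s(K)+K|z|$. When $\E\zeta<\infty$, call $t<T$ \emph{regular} if the following conclusions of Lemma \ref{diff} hold a.s. at $t$:
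\begin{itemize}
\item (a) for $\tilde F^K(z)$, for all $K\in\N$ and $z\in\mathbb Q$;
\item (b) for $m$ and for $\Theta$;
\item (c) for $Y^n=4^{n+j}\psi(\pm2^{-n-j})$, for both signs and all $j\in\N$;
\item (d) for $U_s=\E^s[M+\zeta]$.
\end{itemize}
Almost every $t$ is regular. The next estimate says that where the curvature is infinite, trading in the stocks gains nothing at order $\eps$.

\begin{proposition}\label{key}
Let \textbf{(H1)--(H3)} hold, let $\E\zeta<\infty$ and let $t$ be regular. For every $K$ and every finite $\F_t$-measurable $\mu$ with $m_t\le\mu\le\overline m_t$,
\[
\limsup_n\eps_n^{-1}\Delta_K(t,\eps_n)\le\tilde F^K_t\big(\rho(t)\mu/B_t\big)\quad\text{a.s. on }\{\Gamma_t=\infty\}.
\]
\end{proposition}
\begin{proof} This is proved in the Appendix. \end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In Steps 1--3, $\hat u$ is an equilibrium. We take $t$ such that \eqref{eq} holds and Lemma \ref{diff}(a) applies to the countably many processes that occur.

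\emph{Step 1: consuming less.} Fix rationals $a,\delta\in(0,1)$ and $L\in\N$. Let $\chi_s=\one_{\{F_s(-a)\ge-L\}}$ and $v=(-a\chi,0)$. For small $\eps$ we have $0\le\xi_{t+\eps}\le\delta$, so concavity gives $G(\xi_{t+\eps})\ge\xi_{t+\eps}G(\delta)/\delta$. Hence
\[
\Delta(t,\eps,v)\ge\E^t\int_t^{t+\eps}\chi_s\Big(\lambda(t,s)F_s(-a)+\frac{a\rho(t)g_s(\delta)}{\delta B_s}\Big)ds .
\]
The processes $\chi F(-a)$ and $\chi g(\delta)/B$ are integrable. Divide by $\eps$, let $\eps\downarrow0$, and then let $L\to\infty$. This gives
\[
\frac{\rho(t)g_t(\delta)}{\delta B_t}\le-\frac{F_t(-a)}{a},
\]
which is trivial where $F_t(-a)=-\infty$. Letting $a,\delta\downarrow0$ yields $\rho(t)m_t/B_t\le\varphi'_-(\hat c_t)$. With (H4), this shows that $m<\infty$ a.e.

\emph{Step 2: consuming more.} Let $v=(a,0)$. For small $\eps$,
$-\delta\le-a\eps e^{C\eps}/B_t\le\xi_{t+\eps}\le0$. By concavity, $\E^tG(\xi_{t+\eps})\ge a\eps e^{C\eps}g_t(-\delta)/(\delta B_t)$. Since $F(a)$ is integrable, we obtain in the same way
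\[
\frac{F_t(a)}{a}\le-\frac{\rho(t)g_t(-\delta)}{\delta B_t}.
\]
Letting $a,\delta\downarrow0$ completes the proof of \eqref{C}.

\emph{Step 3: a stopped deviation in the stocks.} By localization, assume $\E\zeta<\infty$. Choose $C_0\ge1$ such that $\E^t\sup_{t\le s\le t+\eps}|\xi^I_s|^2\le C_0^2\eps$ whenever $|\eta|\le1$ and $\eps\le1$. Fix $b=2^{-j}$, and put
\[
a=b/(2C_0),\qquad \eps=\eps_n,\qquad \delta=b\sqrt\eps=2^{-n-j}.
\]
Take $\kappa=0$ and $\eta=a\cH/|\cH|$, with $0/0=0$, until the first time $\tau$ at which $|\xi|=\delta$. Afterwards take $\eta=0$. Chebyshev's inequality gives $\PP^t(\tau<t+\eps)\le1/4$.

As $\xi$ is bounded, $m\xi$ is of class (D). The integral in \eqref{ibp} is increasing, so we may take expectations there. With $f=|\cH|\wedge1$,
\[
\E^t[\zeta\xi_{t+\eps}]=a\,\E^t\int_t^{\tau\wedge(t+\eps)}|\cH_s|\,ds\ge a\eps\big(\tfrac34f_t-o(1)\big).
\]
Also $\E^t\Psi(\xi_{t+\eps})\le\psi_t(\delta)+\psi_t(-\delta)=b^2\eps\,\Gamma_t^{n+j}$. On $\{\Gamma_t<\infty\}$ it follows that
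\[
0=\lim_n\eps_n^{-1}\Delta_1(t,\eps_n)\ge\rho(t)\Big(\frac{3b}{8C_0}f_t-b^2\Gamma_t\Big).
\]
Divide by $b$ and let $j\to\infty$ to obtain \eqref{P}.

\medskip
Conversely, assume \eqref{C} and \eqref{P}.

\emph{Step 4: finite curvature.} We adapt the concavity argument of \cite[Theorem 3.5]{ACKV}. Fix any $t<T$ and work on $A=\{\Gamma_t<\infty,\ m_t\le j\}$. By \eqref{persist}, these events exhaust $\{\Gamma_t<\infty\}$, and \eqref{classical} holds a.e. on $[t,T]\times A$.

Let $v\in\mathcal V_K$. Since $\cH=0$, It\^o's formula shows that $m\xi^I$ and $m(\xi^I)^2-\int m\,d\langle\xi^I\rangle$ are local martingales on $A$. Hence $\E[\one_Am_\tau(\xi^I_\tau)^2]$ is bounded over stopping times $\tau\in[t,T]$. The inequality $m|\xi^I|\le Lm+m(\xi^I)^2/L$, valid for all $L>0$, shows that $m\xi^I$ is of class (D). So $\E^t[\zeta\xi^I_{t+\eps}]=0$.

Now use $G(y)\le\zeta y$ and $F_s(y)\le y\rho(s)m_s/B_s$ in \eqref{gain}:
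\begin{align*}
\Delta(t,\eps,v)&\le\E^t\int_t^{t+\eps}\big(\lambda(t,s)\rho(s)-\rho(t)\big)\frac{\kappa_sm_s}{B_s}\,ds\\
&\le CKm_t\,\eps\sup_{t<s\le t+\eps}|\lambda(t,s)\rho(s)-\rho(t)| .
\end{align*}
The last bound does not depend on $v$, and it is $o(\eps)$ by (H2). This proves the final assertion of the theorem.

\emph{Step 5: infinite curvature.} Localize, and take a regular $t$ at which \eqref{C} holds a.s. Apply Proposition \ref{key} to
\[
\mu_j=m_t\vee\big(j\wedge (B_t\varphi'_+(\hat c_t)/\rho(t))\big)\in[m_t,\overline m_t].
\]
Where $\varphi'_+(\hat c_t)<\infty$, we have $\rho(t)\mu_j/B_t\in\partial\varphi(\hat c_t)$ for large $j$, and $\tilde F_t^K$ vanishes at this point. Where $\varphi'_+(\hat c_t)=\infty$, we have $\hat c_t=\underline c$ and $\mu_j\to\infty$. There $F_t$ equals $-\infty$ on $[-K,0)$ and is continuous on $[0,K]$, so $\tilde F^K_t(z)\to0$ as $z\to\infty$. In both cases \eqref{eq} holds on $\{\Gamma_t=\infty\}$.
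\end{proof}

\subsection{The classical condition and constant deviations}

Theorem \ref{main} and \eqref{persist} give at once:

\begin{corollary}\label{cor}
Let \textbf{(H1)--(H3)} hold and let $\hat u$ be admissible with $\Gamma_0<\infty$ a.s. Then $\hat u$ is an equilibrium if and only if \eqref{classical} holds. In that case it is an equilibrium at every $t$.
\end{corollary}

Under further moment conditions it is enough to test constant deviations. Let $\Lambda(y)=\sup_{0<|z|\le y}\Psi(z)/z^2$. Let $\xi^{(i)}$ be the value of $\xi_{t+\eps}$ for $v=(0,e_i)$, where $e_i$ is the $i$-th unit vector, and put
\[
R^i_\eps(t)=\eps^{-1}\E^t\big[(\xi^{(i)})^2\Lambda(|\xi^{(i)}|)\big].
\]

\begin{proposition}\label{constant}
Let \textbf{(H1)--(H3)} hold and let $\hat u$ be admissible. Suppose that $\zeta\in L^p$, $\Lambda(\delta)\in L^1$ and $\E\int_0^T|\varphi(\hat c_s-\delta)|ds<\infty$ for some $p>1$ and $\delta>0$. Suppose also that one of the following holds a.s., for almost every $t$, all $i$ and all constant $v\in\R^{1+d_1}$:
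\begin{enumerate}
\item[(i)] $\limsup_{\eps\downarrow0} R^i_\eps(t)<\infty$ and $\liminf_{\eps\downarrow0}\eps^{-1}\Delta(t,\eps,v)\le0$;
\item[(ii)] $\liminf_{\eps\downarrow0} R^i_\eps(t)<\infty$ and $\limsup_{\eps\downarrow0}\eps^{-1}\Delta(t,\eps,v)\le0$.
\end{enumerate}
Then \eqref{classical} holds, and $\hat u$ is an equilibrium at every $t$.
\end{proposition}

\begin{proof}
We have $\Gamma_0\le2\E^0\Lambda(\delta)<\infty$. For small $a$ the process $F(-a)$ is integrable, so Step 1 above works with $\chi=1$. Steps 1 and 2 then use only constant deviations, and they bound $\liminf\eps^{-1}\Delta$ from below. This gives \eqref{C}.

By the Doob and Burkholder--Davis--Gundy inequalities, $\cH$ is integrable and the process in \eqref{ibp} is a martingale. For rational $|a|\le1$ and $v=(0,ae_i)$, Lemma \ref{diff}(a) gives
\[
\eps^{-1}\Delta(t,\eps,v)\ge\rho(t)\big(a\cH^i_t-a^2R^i_\eps(t)-o(1)\big).
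\]
Under (i) or (ii), $a\cH^i_t\le a^2R$ for a finite random variable $R$ that does not depend on $a$. Hence $\cH=0$. Now apply \eqref{persist} and Corollary \ref{cor}.
\end{proof}

\begin{remark}\label{compare}
On $[0,\infty)$, a Lipschitz second derivative is incompatible with the Inada condition at $0$. We therefore read \cite[Theorem 3.2]{ACKV} for utilities on $\R$, as in \cite[Remark 2.4]{Ham}. In that setting $|\varphi''(x)|+|h''(x)|\le C(1+|x|)$, $\hat c$ is integrable, and $\hat X_T,\zeta\in L^2$. Thus
\[
\Lambda(y)\le C(1+|\hat X_T|+y),\qquad \varphi(c-1)\ge2\varphi(c)-\varphi(c+1)-C(1+|c|),
\]
and $R^i_\eps(t)\le C(1+\E^t\hat X_T^2)^{1/2}$. An equilibrium in the sense of \cite{ACKV} therefore falls under case (i).

In \cite[Theorem 3.1]{Ham}, $\varphi'(\hat c)$, $h'(\hat X_T)$ and $\max_{|y|\le\delta}|\varphi''(\hat c+y)|$ have a moment of order greater than one. For each $t$ and each constant deviation, so does $\max_{|y|\le B_T|\xi_{t+\eps}|}|h''(\hat X_T+y)|$, uniformly in $\eps$. A deviation in consumption gives $\Lambda(\delta)\in L^1$. H\"older's inequality gives $\sup_\eps\E R^i_\eps(t)<\infty$. By Fatou's lemma, an equilibrium in that theorem falls under case (ii).

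Conversely, an equilibrium at every $t$ in our sense satisfies the definitions of both papers.
\end{remark}

\section{When the classical condition characterizes equilibrium}

Put $w(x)=1+x^2+|h(x)|$. Call $h$ \emph{tame} if it is finite on $\R$, has a locally Lipschitz derivative, and satisfies
\begin{equation}
|h''(x)|\le Cw(x)\quad\text{for almost every }x\in\R .
\end{equation}
Let $Z_t=B_t^{-1}\mathcal E(-\int\theta^\top dW)_t$, where $\mathcal E$ is the stochastic exponential. To show that tameness is necessary we use a complete market, as in \cite{ACKV}.

\begin{enumerate}
\item[\textbf{(H5)}] The filtration is the augmented filtration of $W$, $d_1=d$, $\sigma^{-1}$ is bounded, and $r_0$ is deterministic. The utilities are strictly concave on their domains. The derivative $\varphi'$ exists and maps $(\underline c,\infty)$ onto $(0,\infty)$, and $h'_+(x)\to\infty$ as $x\downarrow\underline x$. The initial wealth is strictly feasible:
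\[
x_0>\underline x\,\E Z_T+\underline c\int_0^T\E Z_t\,dt .
\]
\end{enumerate}

\begin{theorem}\label{sharp}
Let \textbf{(H1)--(H3)} hold.
\begin{enumerate}
\item[(i)] If $h$ is tame, a square-integrable strategy is an equilibrium if and only if it satisfies \eqref{classical}, and it is then an equilibrium at every $t$.
\item[(ii)] Under \textbf{(H5)}, at most one square-integrable strategy satisfies \eqref{classical}, up to a.e. equality.
\item[(iii)] Under \textbf{(H5)}, if $h$ is not tame, there is a continuum of square-integrable strategies that are equilibria at every $t\in[0,T)$.
\end{enumerate}
Thus, under \textbf{(H5)}, condition \eqref{classical} characterizes the square-integrable equilibria if and only if $h$ is tame.
\end{theorem}

For $x>\underline x$ and $y>0$, let $V(x)=w(x)+h'_+(x)$ and
\[
D_yh(x)=\frac{2h(x)-h(x+y)-h(x-y)}{y^2}\in[0,\infty],\qquad\underline Dh(x)=\liminf_{y\downarrow0}D_yh(x).
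\]

\begin{lemma}\label{tame}
Let $\underline x=-\infty$. Then $h$ is tame if and only if $\sup_\R\underline Dh/V<\infty$. In that case $D_yh(x)\le Ce^{Cy}w(x)$ for all $x$ and $y>0$.
\end{lemma}

\begin{proof}
If $h$ is tame, then $\underline Dh\le Cw$, because $w$ is continuous.

Conversely, let $\underline Dh\le CV$. We use Schwarz's theorem \cite[Ch.~I, \S10]{Zyg}: a continuous function $f$ on an interval is convex if $\limsup_{y\downarrow0}y^{-2}(f(x+y)+f(x-y)-2f(x))\ge0$ at every interior point. On a bounded interval $\underline Dh$ is at most some $L$, so $h+Lx^2/2$ is convex there. Since $h$ is concave, $h'$ exists and is locally Lipschitz, and $|h''|\le CV$ almost everywhere.

It follows that $|V'|\le2|x|+h'+|h''|\le CV$, so $V(x+y)\le e^{C|y|}V(x)$. For $0<y\le1$, Taylor's formula and \eqref{growth} give
\[
h'(x)\le\frac{h(x+y)-h(x)}{y}+CyV(x)\le\frac{Cw(x)}{y}+Cy\big(w(x)+h'(x)\big).
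\]
Choosing $y$ small yields $V\le Cw$. Hence $h$ is tame, and
$D_yh(x)\le\esssup_{[x-y,x+y]}|h''|\le Ce^{Cy}w(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) For a square-integrable strategy, $\E w(\hat X_T)<\infty$. By Lemma \ref{tame},
\[
\Gamma_0^n=\E^0\big[B_T^2\,D_{B_T2^{-n}}h(\hat X_T)\big]\le C\,\E^0w(\hat X_T).
\]
Corollary \ref{cor} applies.

(ii) We recall the following consequence of the theory of linear BSDEs \cite{EPQ}. Under (H5), for $\Phi\in L^2(\F_T)$ and a progressively measurable $c\in L^2(dt\otimes d\PP)$, there are a unique initial wealth and a unique $\pi\in L^2(dt\otimes d\PP)$ such that $X_T=\Phi$. This initial wealth is the \emph{cost}
\[
\E\Big[Z_T\Phi+\int_0^TZ_tc_t\,dt\Big].
\]
Let $I=(\varphi')^{-1}$. If \eqref{classical} holds, then $dm=-m\theta^\top dW$ on $(0,T]$. So $m/(BZ)$ is constant in time there. Being $\F_{0+}$-measurable, it equals a number $y>0$. Hence
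\begin{equation}\label{cand}
h'_+(\hat X_T)=yZ_T,\qquad\hat c_t=I(y\rho(t)Z_t).
\end{equation}
Thus $y$ determines $\hat X_T$ and $\hat c$, and a larger $y$ gives a strictly smaller cost. At most one $y$ has cost $x_0$.

(iii) We construct terminal wealths for which $\Gamma_t=\infty$ for all $t<T$.

\emph{Step 1: points of large curvature.} There are points $z_n>\underline x$, $n\ge1$, such that the weights $\alpha_n=2^{-n-1}/V(z_n)$ satisfy
\begin{equation}\label{blow}
\lim_{y\downarrow0}\sum_{n\ge j}\alpha_nD_yh(z_n)=\infty\quad\text{for every }j .
\end{equation}
If $\underline x>-\infty$, take $z_n\downarrow\underline x$; every sum is then infinite. If $\underline x=-\infty$, Lemma \ref{tame} provides $z_n$ with $\underline Dh(z_n)\ge2^nV(z_n)$, and Fatou's lemma gives \eqref{blow}. Note that $\sum\alpha_n\le\sum\alpha_nV(z_n)=1/2$.

\emph{Step 2: the candidate.} For $z>\underline x$ let
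\[
\mathcal C_z=z\,\E Z_T+\int_0^T\E[Z_t]\;I\big(\rho(t)B_Th'_+(z)/B_t\big)\,dt .
\]
By (H5) and monotone convergence, $\mathcal C_a<x_0$ for some $a>\underline x$. Also $\mathcal C_b>x_0$ for all large $b$. Fix such $a$ and $b$.

Take times $0=t_0<t_1<\dots\uparrow T$, a number $\alpha\in[0,1]$ and an integer $n_0\ge1$, all to be chosen. Let $E_n=\{W^1_{t_{n+1}}-W^1_{t_n}\le\gamma_n\}$, with $\gamma_n\in[-\infty,\infty]$ determined by
\[
\PP(E_0)=\alpha,\qquad\PP(E_n)=0\quad(1\le n<n_0),\qquad\PP(E_n)=\alpha_n\quad(n\ge n_0).
\]
These events are independent, and a.s. only finitely many occur. If some $E_n$ with $n\ge1$ occurs, put $\Phi=z_n$ for the largest such $n$. Otherwise put $\Phi=a$ on $E_0$ and $\Phi=b$ off $E_0$. Then $\E V(\Phi)<\infty$. Define
\begin{equation}\label{chat}
\hat c_t=I\big(\rho(t)B_T\,\E^t[h'_+(\Phi)]/B_t\big).
\end{equation}

Let $S_n=\{a,b,z_1,\dots,z_n\}$. For $t\le t_{n+1}$, the conditional probability that no $E_j$ with $j>n$ occurs is at least $1/2$. Therefore
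\begin{equation}\label{bounds}
0<\tfrac12\min_{S_n}h'_+\le\E^th'_+(\Phi)\le\E^tV(\Phi)\le1+\max_{S_n}V .
\end{equation}
So on $[0,t_{n+1}]$ the process $\hat c$ stays in a compact set $\mathcal K_n\subset(\underline c,\infty)$ that does not depend on $\alpha$, $n_0$ or the times. Choose the times so that
\[
\sum_n(T-t_n)\max_{c\in\mathcal K_n}\big(c^2+|\varphi(c)|\big)<\infty .
\]
Then $\hat c^2+|\varphi(\hat c)|$ is bounded by a deterministic integrable function, uniformly in $\alpha$ and $n_0$.

\emph{Step 3: the budget.} By dominated convergence, the cost of $(\Phi,\hat c)$ is continuous in $\alpha$. For $\alpha=1$ and $n_0\to\infty$, we have $\Phi\to a$ in $L^2$ and $h'_+(\Phi)\to h'_+(a)$ in $L^1$, so the cost tends to $\mathcal C_a$. For $\alpha=0$ it tends likewise to $\mathcal C_b$. Fix $n_0$ large, and then $\alpha\in(0,1)$, so that the cost is $x_0$. We obtain a square-integrable strategy $\hat u$ with $\hat X_T=\Phi$.

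\emph{Step 4: infinite curvature.} If $n\ge n_0$ and $t_n\ge t$, then $n$ is the largest index for which $E_n$ occurs with $\PP^t$-probability at least $\alpha_n/2$. By \eqref{blow}, $\Gamma_t=\infty$ a.s. for every $t<T$. By \eqref{chat}, $\varphi'(\hat c_t)=\rho(t)m_t/B_t$ for every $t$. Proposition \ref{key} with $\mu=m_t$ shows that $\hat u$ is an equilibrium at each regular time.

\emph{Step 5: every $t<T$ is regular.} Let $t\in[t_n,t_{n+1})$. The process $\tilde F^K(z)$ is a continuous function of $\hat c$, which is right-continuous and stays in $\mathcal K_n$ near $t$. This gives (a). Since $M+\zeta\le CV(\Phi)$, property (d) follows from \eqref{bounds}.

For (b) and (c), note that $m$ and $\psi(y)$ have the form $Y_s=\E^sf(\Phi)$ with $f\ge0$, and that $\Theta$ is a limit of such processes. By independence, on $[t_n,t_{n+1}]$,
\[
Y_s=\beta_sf_1+(1-\beta_s)f_0,\qquad\beta_s=\PP^s(E_n),
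\]
with $\F_{t_n}$-measurable $f_0,f_1\in[0,\infty]$. If $\PP(E_n)=0$, then $Y$ is constant on this interval. Otherwise $0<\beta_t<1$. Put $r=|\beta_s-\beta_t|/(\beta_t(1-\beta_t))$. When $r<1$ we have $(1-r)Y_t\le Y_s\le(1+r)Y_t$. Hence in all cases
\[
|Y_s\wedge N-Y_t\wedge N|\le Nr,
\]
uniformly in $f$. Finally $\E^t(\beta_{t+\eps}-\beta_t)^2=O(\eps)$, because the martingale integrand of $\beta$ is bounded on compact subsets of $[t_n,t_{n+1})$. This gives (b) and (c).

We have found, for each large $b$, an equilibrium whose terminal wealth has an atom at $b$. A law has only countably many atoms, so there is a continuum of distinct equilibria.
\end{proof}

\begin{remark}
A utility on $\R$ with Lipschitz $h''$ is tame. By Lemma \ref{tame}, so is every $C^2$ utility on $\R$ with bounded absolute risk aversion. Utilities with a kink and utilities on a half-line are not tame. Nor is $h(x)=-\exp(e^{-x})$, although it is real-analytic and belongs to the class of utilities in \cite{Ham}. For this $h$, the necessity and uniqueness results of \cite{Ham} fail if their moment conditions are removed, even among square-integrable strategies.
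\end{remark}

\section{Special utility functions}

\subsection{Utility functions on the half-line}

For the usual half-line utilities, infinite curvature occurs in every equilibrium with interior consumption. The market here may be incomplete.

\begin{theorem}\label{half}
Let \textbf{(H1)--(H3)} hold, with $|\theta|\ge\theta_0$ for a constant $\theta_0>0$. Suppose that $\underline x=0$, that $h$ is differentiable on $(0,\infty)$ with $h'>0$, and that $h'$ is Lipschitz on $[\delta,\infty)$ for each $\delta>0$. An admissible strategy with $\hat c>\underline c$ a.e. is an equilibrium if and only if
\begin{gather}
\PP^t(\hat X_T<\delta)>0\quad\text{a.s., for all }t<T\text{ and }\delta>0,\label{nofloor}\\
\varphi'_-(\hat c_t)\ge\rho(t)\,\E^t\big[(B_T/B_t)\,h'_+(\hat X_T)\big]\quad\text{a.e.}\label{under}
\end{gather}
\end{theorem}

\begin{proof}
Under \eqref{nofloor} we have $g_t(-y)=-\infty$ for all $y>0$, so $\overline m_t=\Gamma_t=\infty$. Then \eqref{P} is void and \eqref{C} reduces to \eqref{under}. By Theorem \ref{main}, it remains to show that every equilibrium satisfies \eqref{nofloor}.

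Suppose that $A=\{\PP^t(\hat X_T<\delta)=0\}$ has positive probability for some $t<T$ and $\delta>0$. On $A$ we have $\hat X_T\ge\delta$, hence $0<\zeta\le C$ and $\Gamma_t<\infty$. By \eqref{persist} and \eqref{P}, $\cH=0$ a.e. on $[t,T]\times A$. Since $\theta$ lies in the range of $\sigma^\top$, we get $\theta^\top(m\theta+q)=0$ there.

Let $\mathbb Q$ have the bounded density $\one_A\zeta/\E[\one_A\zeta]$. By Girsanov's theorem, $Y_s=\int_t^s\theta^\top(dW+\theta\,dl)$ is a continuous $\mathbb Q$-local martingale, and its quadratic variation is bounded. So for every $j\in\N$,
\[
1=\E_{\mathbb Q}\,\mathcal E(-jY)_T\le C\,\E\Big[\mathcal E\Big(-j\int_t^\cdot\theta^\top dW\Big)_Te^{-j\int_t^T|\theta|^2dl}\Big]\le Ce^{-j\theta_0^2(T-t)},
\]
with $C$ independent of $j$. This is false for large $j$.
\end{proof}

Condition \eqref{nofloor} has a simple meaning. The later selves have left no guaranteed terminal wealth, so any loss now risks ruin at $T$. The present self can still save more, and \eqref{under} says that she does not wish to.

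\subsection{Power and logarithmic utility functions}

Let $\varphi'(c)=c^{\gamma-1}$ and $h'(x)=ax^{\gamma-1}$ on $(0,\infty)$, with $a>0$ and $\gamma<1$. The value $\gamma=0$ gives the logarithm. Let the coefficients be deterministic, with $d_1=d$, $\sigma^{-1}$ bounded and $|\theta|\ge\theta_0$, and let $x_0>0$. Consider
\begin{equation}\label{prop}
\hat c_t=k(t)\hat X_t,\qquad\sigma_t^\top\hat\pi_t=\nu(t)\hat X_t ,
\end{equation}
where $k>0$ and $\nu$ are deterministic, $k$, $1/k$ and $\nu$ are bounded, and $\nu$ never vanishes. Wealth is lognormal, so the strategy is admissible and \eqref{nofloor} holds. Computing $\E^t\hat X_T^{\gamma-1}$, we find that \eqref{prop} is an equilibrium if and only if, for almost every $t$,
\begin{equation}\label{crra}
k(t)^{\gamma-1}\ge a\rho(t)\exp\int_t^T\Big(\gamma r_0+(1-\gamma)\Big(k-\nu^\top\theta+\frac{2-\gamma}{2}|\nu|^2\Big)\Big)ds .
\end{equation}
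The solutions in \cite[Sections 5.1 and 5.2]{ACKV} correspond to $\nu=\theta/(1-\gamma)$ and equality in \eqref{crra}. For any $\nu$, however, \eqref{crra} holds for all small constants $k$. So every such $\nu$, including $-\theta/(1-\gamma)$, occurs in an equilibrium. This is so even under exponential discounting.

\begin{remark}\label{vacuous}
If only constant deviations are tested, every strategy \eqref{prop} passes, whether or not \eqref{crra} holds. Indeed, let $t+\eps<T$. If $\eta\ne0$, or if $\eta=0$ and $\kappa>0$, then $\xi_{t+\eps}<0$ with positive conditional probability. By \eqref{nofloor} at time $t+\eps$, terminal wealth is then negative with positive conditional probability. If $\kappa<0$, the same is true of $\hat c_s+\kappa$ for each $s\in(t,t+\eps)$. Thus $\Delta(t,\eps,v)=-\infty$ for every constant $v\ne0$.
\end{remark}

\subsection{Exponential utility function}

Let $\varphi(c)=-e^{-\gamma c}/\gamma$ and $h(x)=-ae^{-\gamma x}/\gamma$ with $a,\gamma>0$, in the market of (H5). Here $h$ is tame. The pair \eqref{cand} is square-integrable with integrable utility, and its cost is a nonconstant affine function of $\log y$. By Theorem \ref{sharp}, there is exactly one square-integrable equilibrium for each $x_0$. This agrees with the uniqueness result of \cite{Ham}.

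\section{Appendix}

\begin{proof}[Proof of Lemma \ref{diff}]
For a submartingale $Y$ put $Y^*_t=\sup_{n\ge0}\eps_n^{-1}\E^t[Y_{t+\eps_n}-Y_t]$. We first show that
\begin{equation}\label{max}
\alpha\int_0^T\PP(Y^*_t>\alpha)\,dt\le\E[Y_T-Y_0],\qquad\alpha>0 .
\end{equation}
The argument is the covering proof of the Hardy--Littlewood inequality, run with stopping times.

Fix $k$, and let $A_t\in\F_t$ be the event that one of the quotients with $n\le k$ exceeds $\alpha$. Fix $u\in[0,\eps_k)$ and consider the grid $\{u,u+\eps_k,u+2\eps_k,\dots\}\cap[0,T)$. Let $\tau_1$ be the first grid point $t$ at which $A_t$ occurs. Let $\ell_1=\eps_n$, where $n$ is the least index whose quotient exceeds $\alpha$ there. Define $\tau_2,\ell_2$ in the same way among the grid points $t\ge\tau_1+\ell_1$, and continue. When no point is left, set $\tau_j=T+1$ and $\ell_j=0$.

The $\tau_j$ and $\tau_j+\ell_j$ are ordered stopping times with finitely many values. By optional sampling,
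\[
\alpha\,\E\sum_j\ell_j\le\sum_j\E[Y_{\tau_j+\ell_j}-Y_{\tau_j}]\le\E[Y_T-Y_0].
\]
The intervals $[\tau_j,\tau_j+\ell_j)$ cover the grid points at which $A_t$ occurs, and each contains at most $\ell_j/\eps_k$ grid points. Hence $\alpha\eps_k\sum_t\PP(A_t)\le\E[Y_T-Y_0]$, where the sum is over the grid. Average over $u$ and let $k\to\infty$ to get \eqref{max}.

(a) Since the integrand is nonnegative, it suffices to treat $\eps=\eps_n$. For bounded continuous adapted processes, the claim follows from conditional dominated convergence. Choose such processes $f^j$ with $f^j\to f$ in $L^1(dt\otimes d\PP)$, and let $Y^j=\int_0^\cdot|f-f^j|ds$. The upper limit in (a) is at most $(Y^j)^*_t+|f_t-f^j_t|$. By \eqref{max}, this tends to zero in measure as $j\to\infty$.

(b) The process $S=N-Y\wedge N$ is a submartingale with values in $[0,N]$. For $s\ge t$,
\begin{equation}\label{square}
\E^t(S_s-S_t)^2=\E^t[S_s^2-S_t^2]-2S_t\,\E^t[S_s-S_t]\le\E^t[S_s^2-S_t^2].
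\end{equation}
Apply \eqref{max} to the submartingale $S^2$.

(c) Let $S^n=N-Y^n\wedge N$. Integrating \eqref{square} gives $\int_0^T\E(S^n_{t+\eps_n}-S^n_t)^2dt\le N^2\eps_n$. This is summable in $n$, so $\sum_n\E^t(S^n_{t+\eps_n}-S^n_t)^2<\infty$ a.e.

(d) The upper limit is nonincreasing in $L$. On $\{U_t\le L\}$ it is at most $((U-L)^+)^*_t$. By \eqref{max}, the set where it exceeds $\alpha$ has measure at most $T\,\E U_T/L+\E(U_T-L)^+/\alpha$. This tends to zero as $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Fix $L\in\N$ and work on $\{\mu\le L,\ \Gamma_t=\infty\}$. Let $\eps=\eps_n$, $s=t+\eps\le T$ and $v\in\mathcal V_K$. We write $\xi,\xi^c$ for $\xi_s,\xi^c_s$, and $\|Y\|=(\E^tY^2)^{1/2}$. Constants $C$ may depend on $K$. The symbol $C_L$ denotes finite $\F_t$-measurable variables that do not depend on $n$ or $v$. We estimate
\[
Q_n(v)=\eps^{-1}\E^t[G(\xi)+\mu\xi^c].
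\]

\emph{Step 1: truncation.} Put
\[
x=\Big(\eps^{-1}\E^t\int_t^s|B_l^{-1}\sigma_l^\top\eta_l|^2dl\Big)^{1/2}\le C,\qquad\bar\xi=(\xi\wedge1)\vee(-1),\qquad\Xi=\bar\xi/\sqrt\eps .
\]
The martingale part of $\xi$ has norm $x\sqrt\eps$. The remaining part is bounded by $C\eps$, and $|\E^t\xi^I_s|\le C\eps x$. Also $\E^t\xi^4\le C\eps^2$ and $|\xi-\bar\xi|\le\xi^2\wedge\xi^4$. Therefore
\begin{equation}\label{mom}
\begin{gathered}
\big|\|\Xi\|-x\big|+|\E^t\Xi|\le C\sqrt\eps,\qquad\E^t\Xi^4\le C,\\
|\E^t[\bar\xi+\xi^c]|\le C\eps(x+\eps).
\end{gathered}
\end{equation}

Let $U_s=\E^s[M+\zeta]$ and $\beta_n^L=\eps^{-1}\E^t(U_s-L)^+$. Since $G$ is nondecreasing, \eqref{Gbound} gives
\[
G(\xi)\le\zeta\bar\xi-\Psi(\bar\xi)+(M+C\xi)\one_{\{\xi>1\}}.
\]
As $\xi$ is $\F_s$-measurable, the last term has conditional expectation at most $\eps\beta^L_n+(L+C)\E^t\xi^4$. Since $|\bar\xi|\le1$, $m_s\le U_s$ and $m_t\le L$,
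\[
\E^t[\zeta\bar\xi]=\E^t[m_s\bar\xi]\le m_t\E^t\bar\xi+\|m_s\wedge L-m_t\wedge L\|\,\|\bar\xi\|+\eps\beta^L_n .
\]
Property (b) for $m$ now yields
\begin{equation}\label{basic}
\E^tG(\xi)\le m_t\E^t\bar\xi-\E^t\Psi(\bar\xi)+C_L\eps(x+\sqrt\eps)+2\eps\beta_n^L .
\end{equation}
In particular, by \eqref{mom},
\begin{equation}\label{crude}
Q_n(v)\le C_L+2\beta^L_n-\eps^{-1}\E^t\Psi(\bar\xi).
\end{equation}

\emph{Step 2: small stock positions.} By convexity, $\Psi(y)\ge|y|\,2^j\Psi(-2^{-j})$ for $y\le-2^{-j}$. Condition on $\F_s$, use $2^j\psi_s(-2^{-j})\ge\Theta_s$, and let $j\to\infty$. This gives $\E^s\Psi(\bar\xi)\ge\Theta_s(-\bar\xi)^+$. Since $0\le\mu-m_t\le\Theta_t\wedge L$, property (b) for $\Theta$ implies
\begin{align*}
\E^t\Psi(\bar\xi)&\ge(\Theta_t\wedge L)\,\E^t(-\bar\xi)^+-\|\Theta_s\wedge L-\Theta_t\wedge L\|\,\|\bar\xi\|\\
&\ge-(\mu-m_t)\E^t\bar\xi-C_L\eps(x+\sqrt\eps).
\end{align*}
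Insert this in \eqref{basic} and use the last estimate in \eqref{mom}:
\begin{equation}\label{small}
Q_n(v)\le C_L(x+\sqrt\eps)+2\beta^L_n .
\end{equation}

\emph{Step 3: large stock positions.} Fix $\alpha>0$ and consider the event $\{x\ge\alpha\}$. By H\"older's inequality, $\E^t\Xi^2\le(\E^t|\Xi|)^{2/3}(\E^t\Xi^4)^{1/3}$. Together with \eqref{mom}, this bounds $\E^t|\Xi|$ away from zero for large $n$, while $\E^t\Xi\to0$. Hence there are deterministic $b=2^{-j}$ and $n_1$, independent of $v$, such that for $n\ge n_1$ and both signs
\[
\E^t(\pm\Xi)^+\ge2b,\qquad\text{and so}\qquad\E^t(\pm\Xi-b)^+\ge b .
\]
Let $\delta=b\sqrt\eps=2^{-n-j}$ and $Y^{n,\pm}=\psi(\pm\delta)/\delta^2$. Then $Y_t^{n,+}+Y_t^{n,-}=\Gamma^{n+j}_t$. By convexity, $\Psi(y)\ge\sum_\pm(\pm y-\delta)^+\Psi(\pm\delta)/\delta$. Conditioning on $\F_s$, we obtain for every $N\in\N$
\begin{align*}
\eps^{-1}\E^t\Psi(\bar\xi)&\ge b\sum_\pm\E^t\big[(\pm\Xi-b)^+\,(Y_s^{n,\pm}\wedge N)\big]\\
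&\ge b^2(\Gamma_t^{n+j}\wedge N)-C\sum_\pm\|Y^{n,\pm}_s\wedge N-Y^{n,\pm}_t\wedge N\|=:\ell_n .
\end{align*}
The variable $\ell_n$ does not depend on $v$. By property (c) and $\Gamma_t=\infty$, it tends to $b^2N$.

\emph{Step 4: the limit.} Use \eqref{small} on $\{x<\alpha\}$ and \eqref{crude} on $\{x\ge\alpha\}$. For $n\ge n_1$,
\[
\esssup_{v\in\mathcal V_K}Q_n(v)\le2\beta_n^L+\max\big\{C_L(\alpha+\sqrt{\eps_n}),\ C_L-\ell_n\big\}.
\]
Let successively $n\to\infty$, $N\to\infty$, $\alpha\downarrow0$ and $L\to\infty$, using property (d) in the last limit. We find
\begin{equation}\label{Qlim}
\limsup_n\,\esssup_{v\in\mathcal V_K}Q_n(v)\le0\quad\text{a.s. on }\{\Gamma_t=\infty\}.
\end{equation}

\emph{Step 5: consumption.} Put $z_l=\rho(t)\mu/(\lambda(t,l)B_l)$. By \eqref{gain},
\[
\eps^{-1}\Delta(t,\eps,v)\le\eps^{-1}\E^t\int_t^s\lambda(t,l)\tilde F^K_l(z_l)\,dl+\rho(t)Q_n(v).
\]
As $l\downarrow t$, we have $\lambda(t,l)\to1$ and $z_l\to\rho(t)\mu/B_t$, uniformly on each set $\{\mu\le L\}$. The function $\tilde F^K_l$ is $K$-Lipschitz, and property (a) holds for all rational $z$. So the first term on the right tends to $\tilde F^K_t(\rho(t)\mu/B_t)$. With \eqref{Qlim}, this proves the proposition.
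\end{proof}

\end{document}
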